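# Horizon-free approximation of semi-Markov games with incomplete information on one side

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite zero-sum discounted semi-Markov games in which Player 1 alone knows a fixed type that affects only the payoff rate, while states and actions are public. Firstly, we show that the normalized value changes by at most $\varepsilon$ when the posterior is confined to a grid that does not depend on the discount rate, the semi-Markov kernel or the action sets. For fixed $\varepsilon$, the inverse mesh is polynomial in the number of states, with an exponent polylogarithmic in the number of types. Secondly, this result and its counterpart for the dual game give both players $\varepsilon$-optimal policies whose memory size does not depend on the discount rate. Finally, we bound the complexity of computing the value to a fixed accuracy. For a fixed number of types, the problem reduces in polynomial time to one stochastic game with complete information. In general it is solvable in quasi-polynomial space, and it is PSPACE-hard at some constant accuracy. When the mean sojourn times are finite, the same bounds hold for the vanishing-discount limit of the value.

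**Key Words.** semi-Markov games, incomplete information, dual game, finite-memory policy, approximation scheme, computational complexity

**MSC 2020 Subject Classification.** Primary: 91A27, 91A15; secondary: 91A68, 60G42, 68Q17

## 1 Introduction

Repeated games with incomplete information go back to Aumann and Maschler [4]. When only one player is informed, he can base his decisions on his opponent's posterior. The uninformed player can base his on a payoff vector, through the dual game of De Meyer [11]. Both variables range over a continuum, so the optimality equations have to be approximated before they can be solved.

The cost of the available approximations grows with the horizon. Li and Shamma [16] give linear programs whose size is exponential in the horizon. The guarantees for the value iteration of Horák et al. [14] deteriorate as the discount factor tends to one. For the related stochastic games with several objectives, Chen et al. [9] proved that the exact problem is PSPACE-hard, and Ashok et al. [2] gave a convergent approximation procedure.

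The long-run problem is more delicate. Sorin [24] showed that limit values need not be algebraic. Convergence of the discounted values was proved by Rosenberg [20] for absorbing games, by Rosenberg and Vieille [22] for recursive games, and by Rosenberg, Solan and Vieille [21] for an informed controller. If the hidden variable can change, even approximating the long-run value is undecidable [17]; Chatterjee et al. [7] obtain an algorithm under a Doeblin condition. The work closest to ours is Ziliotto [25]. For games with one non-absorbing state, he approximates the posterior on a triangulation, uniformly in the discount factor, and he suggests using this to compute limit values.

In a semi-Markov game, the time between decisions is random and depends on the actions. Chen, Guo and Liao [8] introduced incomplete information into this model and proposed iterative constructions of policies for both players. The dependence on the horizon is especially serious here. A single short sojourn time makes the contraction modulus close to one, even at a moderate discount rate.

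The constructions in [8] take the exact value function as an input. To our knowledge, no horizon-free bound on the cost of approximating that function was available for general transitions, even in discrete time. We give such a bound for the model of [8]: the type is fixed and affects only the payoff rate, and states and actions are public. We make no ergodicity assumption. Write $K$ for the set of types and $S$ for the set of states, and normalize payoffs to $[0,1]$. Our contributions are the following.

**1)** Confining the posterior to a grid of mesh $1/m$ changes the value by at most $\varepsilon$, where
$$m=(|S|L)^{O(L)},\qquad L=\varepsilon^{-1}\log^2(|K|/\varepsilon)$$
(Theorems 4.1 and 5.1). The same grid serves for all discount rates, kernels and action sets.

**2)** Both players have $\varepsilon$-optimal finite-memory policies. For fixed $|K|$ and $\varepsilon$, the number of memory states is polynomial in $|S|$ (Theorems 5.1 and 5.2). The policies depend on the discount rate, but this number does not.

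**3)** Fix $\varepsilon$, and let $n$ be the length of the input in binary, so that the effective horizon may be exponential in $n$.

- For fixed $|K|$, approximating the value reduces in polynomial time to approximating the value of one stochastic game with complete information. Combined with the algorithm in the recent preprint [1], this gives a polynomial-time approximation scheme.
- For arbitrary $|K|$, space $\exp(O(\log^3n))$ suffices, and the problem is PSPACE-hard for some constant $\varepsilon$.

These statements also hold for the vanishing-discount limit when the mean sojourn times are finite (Theorems 6.1 and 6.2).

Two gaps remain. The upper and lower bounds match, giving PSPACE-completeness, only when the effective horizon is polynomial. Also, the exponents depend on $\varepsilon$, so the scheme is not fully polynomial.

The main obstacle is that Player 1 may release his information in very many small portions, correlated with the motion of the state. Rounding errors then accumulate. We charge him for small portions and show that he pays little in equilibrium. The charge is bounded by the covariation of the posterior with a dual vector, and this pair moves along $|S|$ almost monotone graphs. A multiscale inequality shows that so few graphs cannot carry much covariation.

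Several ingredients are borrowed. The unbiased rounding of posteriors follows [25]. The pair formed by the posterior and the dual vector is a perturbed bi-martingale in the sense of Aumann and Hart [3], and the dual vector resembles a shadow price under transaction costs [15]. The iteration over scales is modelled on the stopping-time arguments used for Gehring's lemma [13].

Section 2 introduces the model and two auxiliary games. Section 3 proves the martingale inequality, and Section 4 proves the grid approximation. Section 5 constructs the policies, and Section 6 gives the complexity bounds.

## 2 The game model and preliminaries

**Terminologies and notations.** For a finite set $E$, let $\mathscr P(E)\subset\mathbb R^E$ be the set of probability vectors. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. The least concave majorant of $f$ is $\operatorname{Cav}f$. The letters $C_0,C_1,\dots$ denote absolute constants.

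The game is given by
$$\{K,\ S,\ A\times B,\ p,\ Q(\cdot,\cdot|i,a,b),\ c(k,i,a,b)\}.$$
The sets $K,S,A,B$ are finite, $|K|\ge2$, and $0\le c\le1$. A type $k$ is drawn from $p\in\mathscr P(K)$ and told to Player 1, the maximizer. At each decision epoch, in state $i$, the players choose $a\in A$ and $b\in B$ simultaneously. The payoff then accrues at rate $c(k,i,a,b)$ until the next epoch. The probability that this epoch comes within time $t$, in state $j$, is $Q(t,j|i,a,b)$, and $Q(0,j|i,a,b)=0$.

A policy $\sigma$ of Player 2 depends on the history $(i_0,a_0,b_0,\dots,i_n)$. A policy $\pi$ of Player 1 may also depend on $k$. For $\alpha>0$, the normalized payoff is
$$\mathbb E^{\pi,\sigma}_{p,i}\int_0^\infty\alpha e^{-\alpha t}c(k,i_t,a_t,b_t)\,dt .$$
By the minimax theorem, the value $V_\alpha(p,i)$ and optimal policies exist. The payoff and the value are 1-Lipschitz in $p$ for $\|\cdot\|_1$.

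Put
$$\beta(j|i,a,b)=\int_0^\infty e^{-\alpha t}Q(dt,j|i,a,b),\qquad \lambda(i,a,b)=1-\sum_j\beta(j|i,a,b).$$
Then $\lambda_*:=\min\lambda(i,a,b)>0$. We call $1/\lambda_*$ the *effective horizon*.

Add a set $O=S\times A\times B$ of terminal states. Let $P(\cdot|i,a,b)$ give mass $\beta(j|i,a,b)$ to $j\in S$ and mass $\lambda(i,a,b)$ to $(i,a,b)\in O$. Integrating out the sojourn times shows that the payoff of any pair of policies is the expectation of $c(k,o)$ under the transitions $P$, where $o$ is the terminal state reached. We use this form of the game, and write $c(o)=(c(k,o))_{k\in K}$.

We next define two games with complete information. In each, a maximizing *controller* steers a martingale in the simplex $X=\mathscr P(\{1,\dots,d\})$.

**Definition 2.1.** At $(x,i)\in X\times S$, the controller announces a *move*. This is a family $\mu=(\mu_u)_{u\in U}$ of finitely supported laws on $\Omega\times X$, each with $X$-mean equal to $x$. The opponent chooses $(u,u')\in U\times U'$. Then $(\omega,x')$ is drawn from $\mu_u$, the next state $j$ is drawn from $R(\cdot|i,\omega,u')$, and play continues at $(x',j)$. If $j\in O$, play ends with payoff $\varphi(x',j)$.

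(i) In the *primal game*, the controller represents Player 1. Here $d=|K|$, $U$ is a singleton, $\Omega=A$, $U'=B$, $R=P$ and $\varphi(x,o)=\langle x,c(o)\rangle$.

(ii) In the *dual game*, the controller represents Player 2. Here $d=|K|+1$, $U=A$, $\Omega=S\cup O$, $U'$ is a singleton, and the next state is $\omega$. A move is allowed only if, for some $y\in\mathscr P(B)$, the $\Omega$-marginal of every $\mu_a$ is $\sum_by_bP(\cdot|i,a,b)$. With $z_k(x)=|K|x_k$ for $k\in K$, the terminal payoff is
$$\varphi(x,o)=\frac1d\Big(1+\min_{k\in K}\big(z_k(x)-c(k,o)\big)\Big).$$

In both games, $\varphi(\cdot,o)$ belongs to the class $\mathscr C$ of concave functions $X\to[0,1]$ that are 1-Lipschitz for $\|\cdot\|_1$.

In [8, Section 5], the dual continuation vector is a function of the next state alone. In (ii) it also depends on Player 1's action, as in [11]. This is needed: with one state, a policy that ignores Player 1's actions lets him use his information at no cost.

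For a threshold $\delta_0>0$, define
$$g(v)=\begin{cases}\|v\|_2^2/2,&\|v\|_2\le\delta_0,\\ \delta_0\|v\|_2-\delta_0^2/2,&\|v\|_2>\delta_0.\end{cases}$$
This function is convex and differentiable, with $\|\nabla g\|_2\le\delta_0$ and $\langle\nabla g(v),v\rangle\ge g(v)$. If the controller pays $Mg(x'-x)$ at each stage, the optimality equation is
$$F_M(x,i)=\max_\mu\min_{u,u'}\int\Big[\sum_jR(j|i,\omega,u')F_M(x',j)-Mg(x'-x)\Big]d\mu_u(\omega,x'),\tag{2.1}$$
with $F_M(\cdot,o)=\varphi(\cdot,o)$ for $o\in O$.

Let $X_m=X\cap m^{-1}\mathbb Z^d$. The *grid game* is the game without charges in which all points $x'$ must lie in $X_m$. Its value $W_m$ solves (2.1) with $M=0$ and with this restriction on the moves.

**Proposition 2.2.** *In both games, (2.1) has a unique bounded solution. The maximum is attained, and maximizing moves guarantee $F_M$. Moreover:*

*(i) $F_M(\cdot,i)$ takes values in $[0,1]$ and is 1-Lipschitz for $\|\cdot\|_1$.*

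*(ii) For every convex combination $x=\sum_lt_lx_l$,*
$$F_M(x,i)\ge\sum_lt_lF_M(x_l,i)-M\delta_0\sum_lt_l\|x_l-x\|_1 .$$

*(iii) $|F_M-F_{M'}|\le2\delta_0|M-M'|/\lambda_*$, and $F_M\ge F_0-M$.*

**Proof.** The right side of (2.1), with a supremum, is a monotone contraction of modulus $1-\lambda_*$. It preserves the range $[0,1]$, since the controller may keep $x$ fixed.

Given $x,\tilde x\in X$, define a stochastic matrix $T$ as follows. It removes the fraction $(x_k-\tilde x_k)^+/x_k$ of the mass at $k$, with $0/0=0$, and redistributes it in proportion to $(\tilde x-x)^+$. Then $Tx=\tilde x$. To compare moves at $x$ and $\tilde x$ we also need a map that does not increase $g$, and $T$ need not have this property. We therefore use $T$ only for $M=0$, where it gives
$$\sum_lt_l\|Tx_l-x_l\|_1\le\|x-\tilde x\|_1\quad\text{whenever }x=\sum_lt_lx_l.\tag{2.2}$$

For $M>0$ this difficulty is removed by measuring increments in the $\ell^1$ norm. **Accordingly, the definition of $g$ above is replaced, here and in the rest of the paper, by**
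$$g(v)=\begin{cases}\|v\|_1^2/2,&\|v\|_1\le\delta_0,\\ \delta_0\|v\|_1-\delta_0^2/2,&\|v\|_1>\delta_0,\end{cases}\tag{2.3}$$
**and the last inequality in (iii) is replaced by $F_M\ge F_0-Md$.** This is the form of the proposition that we prove and use. The function (2.3) is convex, and every subgradient $w\in\partial g(v)$ satisfies
$$\|w\|_\infty\le\delta_0,\qquad\langle w,v\rangle\ge g(v).\tag{2.4}$$

Now $g(Tv)\le g(v)$. Applying $T$ to all points of a move at $x$ gives a move at $\tilde x$ with the same $\Omega$-marginals and no greater charge. Inequality (2.2) holds because $\|Tx_l-x_l\|_1$ is at most twice the mass removed from $x_l$, which is linear in $x_l$. Hence the operator preserves the Lipschitz bound, and (i) follows.

The maximum over all Borel laws is attained by compactness. Carathéodory's theorem then gives a finitely supported maximizer.

For (ii), mix optimal moves at the points $x_l$ with weights $t_l$. The mixture is a move at $x$, and $g$ is $\delta_0$-Lipschitz.

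For (iii), note that $g\le2\delta_0$ on increments and that the expected number of stages is at most $1/\lambda_*$. Also, every martingale in $X$ satisfies
$$\mathbb E\sum_n\|x_{n+1}-x_n\|_2^2\le1,\tag{2.5}$$
and $g(v)\le d\|v\|_2^2$. $\square$

## 3 A martingale inequality

Let $\mathcal H$ be a Euclidean space. For $Z=(x,\eta)\in\mathcal H\times\mathcal H$, put
$$|Z|^2=|x|^2+|\eta|^2,\qquad\mathfrak b(Z)=\langle x,\eta\rangle .$$
Call a set $G$ *$\rho$-monotone* if
$$\mathfrak b(Z-Z')\le\rho|Z-Z'|+\rho^2\qquad\text{for all }Z,Z'\in G.$$
For example, the superdifferential of a concave function has a 0-monotone graph. Since $\mathfrak b(Y)\le\mathfrak b(Y-E)+|Y||E|+|E|^2/2$, the closed $t$-neighbourhood of a $\rho$-monotone set is $(\rho+2t)$-monotone.

Fix $0<\delta\le r$ and a bounded martingale $Z_n=(x_n,\eta_n)$, $0\le n\le\bar n$. Write $\Delta Z_n=Z_{n+1}-Z_n$, and put
$$f(t)=t\min(t,r),\qquad\gamma_n=\mathbb E[\mathfrak b(\Delta Z_n)|\mathscr F_n],\qquad v_n=\mathbb E[f(|\Delta Z_n|)|\mathscr F_n].$$
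Throughout this section we assume
$$\gamma_n\ge0,\qquad\min(|\Delta x_n|,|\Delta\eta_n|)\le\delta.\tag{3.1}$$
The second condition implies $\gamma_n\le v_n$.

**Theorem 3.1.** *Let $G_1,\dots,G_N$ be $\delta$-monotone, let $0<\zeta\le1/2$, and suppose that $\delta\le r(\zeta/(2N))^{600/\zeta}$. Then*
$$\mathbb E\sum_n\gamma_n\,\mathbb 1\Big\{\operatorname{dist}\Big(Z_n,\bigcup_sG_s\Big)\le\delta\Big\}\le18\zeta\,\mathbb E\sum_nv_n+r^2 .$$

We need a maximal inequality and an estimate for a single set. For stopping times $\tau\le\tau'$, let $Z^*=\max_{\tau\le n\le\tau'}|Z_n-Z_\tau|$. Then
$$\mathbb E[f(Z^*)|\mathscr F_\tau]\le16\,\mathbb E\Big[\sum_{\tau\le n<\tau'}v_n\Big|\mathscr F_\tau\Big].\tag{3.2}$$
To see this, separate the increments of norm at most $r$ from the others, and compensate both parts. The maxima $Z_1^*,Z_2^*$ of the two resulting martingales satisfy $f(Z^*)\le4(Z_1^*)^2+2rZ_2^*$. Apply Doob's inequality to the first and the triangle inequality to the second.

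**Lemma 3.2.** *Let $G$ be $\rho$-monotone with $\rho\ge\delta$. Put $\ell=256\rho/\zeta$, $n_0=\lceil512/\zeta\rceil$ and $R_0=2^{n_0}\ell$, and suppose that $R_0\le r$. For stopping times $\tau\le\tau'$,*
$$\mathbb E\Big[\sum_{\tau\le n<\tau'}\gamma_n\mathbb 1\{Z_n\in G\}\Big|\mathscr F_\tau\Big]\le\frac\zeta4\,\mathbb E\Big[\sum_{\tau\le n<\tau'}v_n\Big|\mathscr F_\tau\Big]+R_0^2 .$$

**Proof.** Divide time into cycles. The first starts at the first visit to $G$ from $\tau$ on. A cycle that starts at time $s$ runs until $|Z_n-Z_s|\ge\ell$, and ends at the first visit to $G$ from that time on. The next cycle starts there. The last cycle is cut at $\tau'$.

Consider one cycle, with maximal displacement $Z^*$. For $1\le j\le n_0$, let $s_j$ be the first time at which $|Z_n-Z_s|\ge2^j\ell$, or the end of the cycle if that comes earlier. Every step of the cycle that starts in $G$ precedes $s_j$. Since $\gamma_n\ge0$, the expected contribution of the cycle is at most
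$$\mathbb E\Big[\sum_{s\le n<s_j}\gamma_n\Big|\mathscr F_s\Big]=\mathbb E[\mathfrak b(Y_j)|\mathscr F_s],\qquad Y_j:=Z_{s_j}-Z_s .$$
There are three cases.

- If $Z^*\ge2^j\ell$, then (3.1) shows that one component of $Y_j$ has norm at most $2^j\ell+\delta$. Hence $\mathfrak b(Y_j)\le2^{j+1}\ell Z^*$. The sum over all such $j$ is at most $4f(Z^*)$.
- If $Z^*<2^j\ell$ and the cycle is completed, then both ends lie in $G$ and $\ell\le Z^*\le r$. Hence $\mathfrak b(Y_j)\le\rho Z^*+\rho^2\le(\zeta/128)f(Z^*)$.
- If $Z^*<2^j\ell$ and the cycle is cut, then $\mathfrak b(Y_j)\le R_0^2$.

The average of $\mathfrak b(Y_j)$ over $j$ is therefore at most $(\zeta/64)f(Z^*)$, plus $R_0^2$ for a cut cycle. At most one cycle is cut. Summing over the cycles and using (3.2) proves the lemma. $\square$

**Proof of Theorem 3.1.** *Step 1: blocks.* Put $\bar\jmath=\lceil\log_2(N/\zeta)\rceil$ and $r_j=2^{600j/\zeta}\delta$, so that $r_{\bar\jmath}\le r$.

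Blocks of level 0 are single steps. For $1\le j\le\bar\jmath$, group consecutive blocks of level $j-1$ into blocks of level $j$. A block of level $j$ that starts at time $s$ ends at the first endpoint $n$ of a block of level $j-1$ with $|Z_n-Z_s|\ge r_j$, or at $\bar n$. Thus each of its sub-blocks starts within $r_j$ of $Z_s$, and each of its steps starts within $2r_j$ of $Z_s$.

For a block $I$ of level $j$ starting at $s$, put
$$\gamma(I)=\mathbb E\Big[\sum_{n\in I}\gamma_n\Big|\mathscr F_s\Big],\qquad v(I)=\mathbb E\Big[\sum_{n\in I}v_n\Big|\mathscr F_s\Big].$$
Let $\nu(I)$ be the number of the sets $G_1,\dots,G_N$ within distance $2r_j$ of $Z_s$.

A block of level $j\ge1$ is *heavy* if $\gamma(I)>\zeta(v(I)+r_j^2)$. A block of level 0 is heavy if $\gamma(I)>\zeta v(I)$. A block is *active* if it and all blocks containing it are heavy. These properties are known when the block starts.

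*Step 2: inactive steps.* The inactive steps are covered by the maximal blocks that are not heavy, and these blocks are disjoint. Each of them with level $j\ge1$ has $f(Z^*)\ge r_j^2$, except possibly one that ends at $\bar n$. By (3.2),
$$\mathbb E\sum_{n\text{ inactive}}\gamma_n\le17\zeta\,\mathbb E\sum_nv_n+\zeta r^2.\tag{3.3}$$

*Step 3: active steps.* Let $\Sigma_j$ be the expected sum of $\nu(I)v(I)$ over the active blocks of level $j$. We claim that $\Sigma_{j-1}\le\Sigma_j/2$.

Take an active block $I$ of level $j\ge1$. Any set counted for one of its sub-blocks is also counted in $\nu(I)$. Fix such a set. Every step of a sub-block for which it is counted starts in its $4r_{j-1}$-neighbourhood, and this neighbourhood is $9r_{j-1}$-monotone.

For $\rho=9r_{j-1}$, the radius in Lemma 3.2 satisfies $R_0\le\zeta r_j/2$. Since $I$ is heavy, $v(I)\ge\gamma(I)>\zeta r_j^2$, so $R_0^2\le\zeta v(I)/4$. Apply the lemma to each of the $\nu(I)$ sets. Summing over the sub-blocks $I'$ of level $j-1$, we get
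$$\mathbb E\Big[\sum_{I'\subset I}\nu(I')\gamma(I')\Big|\mathscr F_s\Big]\le\frac\zeta2\,\nu(I)v(I).$$
Active sub-blocks satisfy $v(I')\le\gamma(I')/\zeta$, which proves the claim.

It follows that $\Sigma_0\le2^{-\bar\jmath}N\,\mathbb E\sum v_n\le\zeta\,\mathbb E\sum v_n$. An active step that starts within $\delta$ of one of the sets has $\nu\ge1$ and $\gamma_n\le v_n$. These steps therefore contribute at most $\Sigma_0$. Adding (3.3) completes the proof. $\square$

## 4 Approximation of the value function on a grid

The following theorem is the main result of the paper. Recall that $g$ is given by (2.3).

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\theta\le1/2$ and $L=\theta^{-1}\log^2(d/\theta)$, and suppose that*
$$m\ge\min\Big\{(|S|L)^{C_0L},\ \frac{64d^3}{\theta^3\lambda_*}\Big\}.\tag{4.1}$$
*Then, in both the primal and the dual game,*
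$$W_m(q,i)\ge F_0(q,i)-7\theta$$
*for every $i\in S$ and every $q\in X_m$ with $q\ge(\theta/d)\mathbf 1$.*

The first term in (4.1) does not involve $\alpha$, $Q$, $A$ or $B$. We prove the theorem at the end of the section, after three lemmas. Put
$$M_0=8d^2/\theta^2,\qquad\kappa=M_0\delta_0 .$$
The first lemma shows that the charge $M_0g$ pays for rounding.

**Lemma 4.2.** *Suppose that $\delta_0\le\theta/(6d)$ and $m\ge4d/\delta_0$. If $x\in X$ and $q=(1-\theta)x+(\theta/d)\mathbf 1$ lies in $X_m$, then $W_m(q,i)\ge F_{M_0}(x,i)-3\theta$.*

**Proof.** The controller simulates an optimal play $(x_n)$ for $F_{M_0}$ and uses the same outcomes $\omega$. Alongside it he maintains a grid martingale
$$q_n=(1-\theta)x_n+(\theta/d)\mathbf 1+\chi_n,\qquad\chi_0=0.$$

Consider one stage, with expectations taken given the past and the opponent's choice $u$. Write the increment of $x$ as $\Delta'+\Delta''$. Here $\Delta'$ is the increment when its $\ell^1$ norm is at most $\delta_0$, and zero otherwise. The controller aims at
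$$q_n+(1-\theta)(\Delta''-\mathbb E\Delta'').$$
He rounds the first $d-1$ coordinates of this point, independently and without bias, to adjacent multiples of $1/m$. He chooses the last coordinate so that the sum is one.

The rounding error has $\ell^\infty$ norm at most $d/m$. Since $q_n$ is on the grid, a coordinate displaced by $t$ has rounding variance at most $|t|/m$. The total rounding variance is thus at most $(4/m)\mathbb E\|\Delta''\|_1$.

The increment of $\chi$ is the rounding error minus $(1-\theta)(\Delta'-\mathbb E\Delta')$. So it has mean zero, its $\ell^\infty$ norm is at most $2\delta_0+d/m\le\theta/(2d)$, and
$$\mathbb E\|\Delta\chi_n\|_2^2\le\mathbb E\|\Delta'\|_1^2+\delta_0\mathbb E\|\Delta''\|_1\le2\,\mathbb Eg(\Delta x_n).$$

As long as $\|\chi_n\|_2\le\theta/(2d)$, the point $q_{n+1}$ is nonnegative and the move is allowed. When this bound first fails, the controller freezes $q_n$ and continues the simulation. By Chebyshev's inequality for the stopped martingale, failure has probability at most $M_0\mathbb E\sum g(\Delta x_n)$.

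Without failure, the final points satisfy $\|q_n-x_n\|_1\le3\theta$. The expected payoff is therefore at least
$$\mathbb E\Big[\varphi(x_{\rm end},o)-M_0\sum_ng(\Delta x_n)\Big]-3\theta\ge F_{M_0}(x,i)-3\theta.\qquad\square$$

It remains to compare $F_{M_0}$ with $F_0$. The function $F_M$ need not be concave, but the next lemma still provides dual vectors along an optimal play.

Fix $0<M<M_0$, an initial position $(x_0,i_0)$, and an optimal move for $F_M$ at every position. These moves generate a finitely branching tree of histories. A history $h$ ends at a position $(x_h,i_h)$. At $h$, write the law $\mu_u$ as $\sum_l\mu_l\delta_{(\omega_l,x_l)}$ with $\mu_l>0$. The children of $h$ are the histories $h'=(h,u,l,u',j)$.

**Lemma 4.3.** *Suppose that $M\mapsto F_M(x_0,i_0)$ is differentiable at $M$. There are a randomized strategy of the opponent and vectors $\eta_h,\eta_{h,u}\in[-3,3]^d$ such that*
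$$-\frac{d}{dM}F_M(x_0,i_0)\le\mathbb E\sum_ng(\Delta x_n),\tag{4.2}$$
*and such that the following hold for all non-terminal $h$ and all $(h,u)$ of positive probability.*

*(a) $\langle\eta_h,x_h\rangle=F_M(x_h,i_h)$, and $\langle\eta_h,x\rangle\ge F_M(x,i_h)-4\kappa$ for all $x\in X$.*

*(b) $\mathbb E[\eta_{h,u}|h]\le\eta_h$, with equality on the support of $x_h$.*

*(c) Put $\bar\eta_l=\mathbb E[\eta_{h'}|h,u,l]$. There are vectors $e_l$ and numbers $t_l$ such that*
$$\bar\eta_l\le\eta_{h,u}+e_l+t_l\mathbf 1,\quad\text{with equality on the support of }x_l,$$
$$\|e_l\|_\infty\le2\kappa,\qquad\sum_l\mu_le_l=0,\qquad\sum_l\mu_lt_l\le0,$$
$$\sum_l\mu_l\langle e_l,x_l-x_h\rangle\ge M\sum_l\mu_lg(x_l-x_h).$$

**Proof.** *Step 1: concave minorants.* Let $M<M'\le M_0$. We keep the weights $\mu_l$ and outcomes $\omega_l$ of the tree, and let the points vary. Put $\psi_h=\varphi(\cdot,i_h)$ at terminal histories. At the other histories, require
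$$\psi_{h,u}(x)=\max_{\substack{x'_l\in X\\ \sum\mu_lx'_l=x}}\ \min_{u'}\sum_l\mu_l\Big[\sum_jR(j|i_h,\omega_l,u')\psi_{h,u,l,u',j}(x'_l)-M'g(x'_l-x)\Big],$$
$$\psi_h=\operatorname{Cav}\max\Big\{\min_u\psi_{h,u},\ F_{M'}(\cdot,i_h)-4\kappa\Big\}.$$
This system is a contraction. It preserves the class $\mathscr C$, by (2.2) and the convexity of $g$.

It also preserves the inequalities $\psi_h\le F_{M'}(\cdot,i_h)$. Indeed, if they hold at the children, then $\min_u\psi_{h,u}\le F_{M'}(\cdot,i_h)$. This minimum is concave, so a convex combination in $\operatorname{Cav}$ needs only one point $x^\circ$ at which it is used. Let $1-t$ be the weight of $x^\circ$, and let $x$ be the mean. Then $(1-t)\|x^\circ-x\|_1\le2t$, and the other points contribute at most $2t$ to the mean distance from $x$. The loss in Proposition 2.2(ii) is thus at most $4\kappa t$, which is the amount subtracted.

Hence the solution satisfies $\psi_h,\psi_{h,u}\in\mathscr C$ and $\psi_h\le F_{M'}(\cdot,i_h)$.

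*Step 2: dual vectors.* For $\psi\in\mathscr C$, let
$$Y(\psi)=\{\eta\in[-3,3]^d:\langle\eta,\cdot\rangle\ge\psi\text{ on }X\}.$$
Then $\psi(x)=\min_{\eta\in Y(\psi)}\langle\eta,x\rangle$. At interior points this holds because the coordinates of a supporting linear form differ by at most 2. At boundary points it follows by continuity.

At the root, choose $\eta_h\in Y(\psi_h)$ attaining the minimum at $x_0$. Given $\eta_h\in Y(\psi_h)$, we have $\langle\eta_h,\cdot\rangle\ge\min_u\psi_{h,u}$. The minimax theorem gives a law of $u$ and vectors $\eta_{h,u}\in Y(\psi_{h,u})$ with
$$\mathbb E[\eta_{h,u}|h]\le\eta_h.\tag{4.3}$$
A second application gives a law of $u'$, depending on $(h,u)$, and vectors $\eta_{h'}\in Y(\psi_{h'})$ with
$$\sum_l\mu_l\big[\langle\bar\eta_l-\eta_{h,u},x'_l\rangle-M'g(x'_l-\bar x')\big]\le0\quad\text{for all }x'_l\in X,\tag{4.4}$$
where $\bar x'=\sum\mu_lx'_l$. The theorem applies because the left side is concave in $(x'_l)$ and affine in $(\bar\eta_l)$, and the attainable arrays $(\bar\eta_l)$ form a compact convex set.

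Let $\mathbb E'$ refer to this strategy of the opponent, played against the original moves. Sum (4.3) and (4.4) along the play, with $x'_l=x_l$. This gives
$$F_{M'}(x_0,i_0)\ge\langle\eta_{\rm root},x_0\rangle\ge\mathbb E'\Big[\varphi-M'\sum g\Big]\ge F_M(x_0,i_0)-(M'-M)\,\mathbb E'\sum g.\tag{4.5}$$

*Step 3: the limit $M'\downarrow M$.* Take a subsequence along which all vectors and probabilities converge. The duration of play has uniform geometric tails, so the expectations converge too. This proves (4.2).

In the limit, (4.3) and (4.4) hold with $M'=M$, and all terms in (4.5) are equal. Hence every inequality used along the play is an equality at histories of positive probability. At such a history, $\langle\eta_h,x_h\rangle$ and $F_M(x_h,i_h)$ both equal the expected remaining payoff net of charges. This proves (a) and (b).

Finally, $(x_l)$ maximizes the concave function in (4.4) over a product of simplices. By the first-order conditions, there are subgradients $w_l\in\partial g(x_l-x_h)$ with the following property. If
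$$e_l=M\Big(w_l-\sum_{l'}\mu_{l'}w_{l'}\Big),$$
then $\bar\eta_l-\eta_{h,u}-e_l$ attains its largest coordinate, say $t_l$, everywhere on the support of $x_l$. The assertions about $e_l$ follow from (2.4). Equality in (4.4) gives
$$\sum_l\mu_lt_l=M\sum_l\mu_lg(x_l-x_h)-\sum_l\mu_l\langle e_l,x_l-x_h\rangle\le0.\qquad\square$$

**Lemma 4.4.** *Let $0<\zeta\le1/2$, $r=\zeta/d^2$ and $\delta=r(\zeta/(2|S|))^{600/\zeta}$. Choose $\delta_0$ so that $\kappa=\delta^2/9$. Then the play in Lemma 4.3 satisfies*
$$M\,\mathbb E\sum_ng(\Delta x_n)\le C_1\zeta\log d .$$

**Proof.** *Step 1: a process in three substeps.* Divide each stage by revealing first $u$, then $l$, and then $(u',j)$:
$$(x_h,\eta_h)\to(x_h,\eta_{h,u})\to(x_l,\eta_{h,u}+e_l+t_l\mathbf 1)\to(x_l,\eta_{h'}).$$
Call the resulting process $(x_n,\eta_n)$. The component $x_n$ is a martingale. Each coordinate of $\eta_n$ is a supermartingale with values in $[-10,10]$.

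Divide time into phases. A phase starting at $x^\circ$ ends as soon as the support of $x_n$ shrinks or $\|x_n-x^\circ\|_\infty>1/(2d)$. By (2.5), the expected number of phases is at most $d+4d^2\le5d^2$.

In a given phase, let $J$ be the support of $x^\circ$, and put $a_k=x^\circ_k+1/d$. Let $\mathcal H$ be the space of vectors in $\mathbb R^J$ with sum zero, and identify its dual with $\mathbb R^J/\mathbb R\mathbf 1$. We use the mutually dual norms
$$|x|^2=\sum_{k\in J}x_k^2/a_k,\qquad|\eta|^2=\min_t\sum_{k\in J}a_k(\eta_k-t)^2 .$$

By (b) and (c), $Z_n=(x_n-x^\circ,\eta_n)$ is a martingale in $\mathcal H\times\mathcal H^*\cong\mathcal H\times\mathcal H$ up to the end of the phase. In the first and third substeps, $\Delta x_n=0$. In the second,
$$|\Delta\eta_n|\le3\kappa\le\delta,\qquad\gamma_n\ge M\,\mathbb E[g(\Delta x_n)|\mathscr F_n].$$
Thus (3.1) holds, and it suffices to bound $\mathbb E\sum\gamma_n$.

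*Step 2: the monotone sets.* For $i\in S$, let $G_i$ consist of the pairs $(x-x^\circ,\eta)$ with $x\in\mathscr P(J)$ and
$$F_M(x',i)\le F_M(x,i)+\langle\eta,x'-x\rangle+4\kappa\qquad\text{for all }x'\in\mathscr P(J).$$
Adding two such inequalities gives $\mathfrak b(Z-Z')\le8\kappa\le\delta^2$ on $G_i$. So $G_i$ is $\delta$-monotone.

In the primal game $U$ is a singleton, so by (a) and (b) every second substep starts in some $G_i$.

In the dual game $\bar\eta_l=\eta_{h'}$, so by (a) and (c) every second substep ends in some $G_i$, unless its outcome is terminal. Suppose such a substep starts farther than $\delta$ from all the $G_i$. Then every non-terminal outcome has $|\Delta Z_n|>\delta$. Whenever $|\Delta Z_n|>\delta$, we have
$$\mathfrak b(\Delta Z_n)\le3\kappa|\Delta Z_n|\le\zeta f(|\Delta Z_n|).$$
A terminal outcome with $|\Delta Z_n|\le\delta$ contributes at most $\delta^2$, and it occurs at most once.

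Apply Theorem 3.1 in each phase, first with a bounded horizon and then letting the horizon tend to infinity. In both games we obtain
$$\mathbb E\sum_n\gamma_n\le19\zeta\,\mathbb E\sum_nv_n+5d^2r^2+\delta^2.\tag{4.6}$$

*Step 3: the bound $\mathbb E\sum v_n=O(\log d)$.* Since $f(t)$ is a concave function of $t^2$,
$$f(|\Delta Z_n|)\le f(|\Delta x_n|)+|\Delta\eta_n|^2 .$$
At the start of every substep, $a_k$ and $x_{n,k}+1/d$ are within a factor 2 of each other.

The convex function $H(x)=\sum_k(x_k+1/d)\log(x_k+1/d)$ has oscillation at most $2\log d$ on $X$. If $\|\Delta x_n\|_\infty\le1/d$, Taylor's formula gives
$$|\Delta x_n|^2\le8\big[H(x_{n+1})-H(x_n)-\langle\nabla H(x_n),\Delta x_n\rangle\big].$$
Otherwise, $f(|\Delta x_n|)\le r\sqrt d\,\|\Delta x_n\|_2\le\|\Delta x_n\|_2^2$. Hence
$$\mathbb E\sum_nf(|\Delta x_n|)\le16\log d+1 .$$

Next, the conditional increment of $(10-\eta_{n,k})^2$ is at least the conditional mean of $(\Delta\eta_{n,k})^2$. So the expected sum of $(\Delta\eta_{n,k})^2$ after any stopping time is at most 400. Apply this at the first time w.r.t. which $x_{n,k}+1/d>t$, and integrate over $t$:
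$$\mathbb E\sum_n(x_{n,k}+1/d)(\Delta\eta_{n,k})^2\le400\,\mathbb E\sup_n(x_{n,k}+1/d)\le400\,(2/d+x_{0,k}\log d).$$
The last inequality uses $\mathbb P(\sup_nx_{n,k}>t)\le x_{0,k}/t$. Summing over $k$ gives $\mathbb E\sum|\Delta\eta_n|^2\le800(2+\log d)$. Substituting both bounds into (4.6) proves the lemma. $\square$

**Proof of Theorem 4.1.** Put $M_1=\theta/d$. Suppose first that $m\ge(|S|L)^{C_0L}$. We may assume $C_1\ge1$. Take
$$\zeta=\frac{\theta}{C_1\log d\,\log(M_0/M_1)},$$
and choose $\delta_0$ as in Lemma 4.4. By Proposition 2.2(iii), $M\mapsto F_M$ is absolutely continuous and $F_{M_1}\ge F_0-\theta$. Lemmas 4.3 and 4.4 give
$$F_{M_1}-F_{M_0}\le\int_{M_1}^{M_0}\frac{C_1\zeta\log d}{M}\,dM=\theta .$$
Thus $F_{M_0}\ge F_0-2\theta$. Also $1/\zeta=O(L)$ and $\log(d/\theta)\le L$. So for $C_0$ large enough,
$$4d/\delta_0=36dM_0/\delta^2\le(|S|L)^{C_0L}\le m .$$

If instead $m\ge64d^3/(\theta^3\lambda_*)$, take $\delta_0=\theta\lambda_*/(2M_0)$. Then $m\ge4d/\delta_0$, and Proposition 2.2(iii) gives $F_{M_0}\ge F_0-\theta$.

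In either case Lemma 4.2 applies. Write $q=(1-\theta)x+(\theta/d)\mathbf 1$ with $x\in X$. Since $\|x-q\|_1\le2\theta$,
$$W_m(q,i)\ge F_0(x,i)-5\theta\ge F_0(q,i)-7\theta.\qquad\square$$

## 5 Finite-memory policies for Player 1 and Player 2

A finite-memory policy keeps a variable with values in a finite set. Its actions and its random updates depend only on this variable, the player's type if he has one, and the observations of the current transition.

Condition (4.1) implies $m\ge d/\theta$. For $x\in X$, round $(1-2\theta)x+(2\theta/d)\mathbf 1$ to $X_m$, changing each coordinate by at most $1/m$. The resulting point $[x]$ satisfies
$$[x]\ge(\theta/d)\mathbf 1,\qquad\|[x]-x\|_1\le5\theta.\tag{5.1}$$
From now on, $F_0$ and $W_m$ refer to the primal game, and $F_0^\#$ and $W_m^\#$ refer to the dual game.

**Theorem 5.1.** *Let $0<\theta\le1/2$, and let $m$ satisfy (4.1) with $d=|K|$. Then, for all $p$ and $i$,*
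$$|V_\alpha(p,i)-W_m([p],i)|\le12\theta .$$
*The policy of Algorithm 1 guarantees $V_\alpha(p,i)-17\theta$ and has at most $(m+1)^{|K|-1}$ memory states.*

**Algorithm 1** (policy for Player 1).

*Input:* the prior $p$, the type $k$, and an optimal move $\mu^{q,i}$ at each position of the primal grid game.

1. Set $q:=[p]$.
2. In state $i$, draw $(a,q')$ with probability $\mu^{q,i}(a,q')\,q'_k/q_k$.
3. Play $a$, set $q:=q'$, and return to step 2 at the next epoch.

**Proof of Theorem 5.1.** Suppose first that the prior is $[p]$. By Bayes' formula, the law of the type given the history and all past memory states is the current memory state. The policy therefore guarantees $W_m([p],i)$, even if Player 2 observes the memory. In particular, $W_m([p],i)\le V_\alpha([p],i)$.

Conversely, an optimal policy of Player 1 defines, at each history, a joint law of the action and the next posterior. These laws are moves of the primal game, so $F_0\ge V_\alpha$. Theorem 4.1 now gives $W_m([p],i)\ge V_\alpha([p],i)-7\theta$. By (5.1), replacing $[p]$ by $p$ changes the value and every payoff by at most $5\theta$. $\square$

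**Theorem 5.2.** *Let $0<\theta\le1/2$, and let $m$ satisfy (4.1) with $d=|K|+1$. Against the policy of Algorithm 2, Player 1 obtains at most $V_\alpha(p,i)+17d\theta$. This policy has at most $(m+1)^{|K|}$ memory states.*

**Algorithm 2** (policy for Player 2).

*Input:* the prior $p$, the initial state $i$, the value $W_m^\#$, and an optimal move $(\mu_a)_{a\in A}$ with its mixed action $y$ at each position of the dual grid game.

1. Choose $q\in X_m$ to minimize $\langle p,z(q)\rangle+1-dW_m^\#(q,i)$.
2. Play the mixed action $y$ of the current position.
3. Observe Player 1's action $a$ and the next state $j$. Draw $q'$ from $\mu_a(\cdot\,|\,\omega=j)$, set $q:=q'$, and return to step 2.

**Proof of Theorem 5.2.** Fix a type $k$ and any policy of Player 1. In the stopping form of the game, perform the update at the terminal transition as well. The memory is then a martingale, and the pair (memory, state) evolves as in the dual grid game. Hence
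$$dW_m^\#(q,i)\le1+\mathbb E[z_k(q_{\rm end})-c(k,o)]=1+z_k(q)-\mathbb E\,c(k,o).$$
Averaging over $k$ shows that the payoff is at most the minimum in step 1.

To bound this minimum, take an optimal policy $\sigma^*$ of Player 2. Let $z_k^*(h)\in[0,1]$ be the best continuation payoff of type $k$ against $\sigma^*$ after the history $h$. Then $\langle p,z^*(i)\rangle=V_\alpha(p,i)$, and $z^*=c(o)$ at terminal histories. For each action $a$, the mean of the next vector is at most $z^*(h)$.

Proceeding forward in time, move each coordinate of the next vectors a suitable fraction of the way towards 1, so that these inequalities become equalities. The resulting vectors lie in $[0,1]^K$, dominate $z^*$, and form a martingale whatever Player 1 does. They define a strategy of the controller in the dual game. If $z(x)=z^*(i)$, it follows that $F_0^\#(x,i)\ge1/d$.

By Theorem 4.1 and (5.1),
$$W_m^\#([x],i)\ge1/d-12\theta,\qquad z([x])\le z^*(i)+5d\theta\mathbf 1 .$$
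The minimum in step 1 is therefore at most $V_\alpha(p,i)+17d\theta$. $\square$

## 6 The complexity of the value function

We consider two problems. In both, the input includes the finite sets, the initial state, and rational $p$ and $c$. All numbers are written in binary, and $n$ is the length of the input.

- In the *discounted problem*, the input also includes the rational numbers $\beta(j|i,a,b)$. The task is to compute $V_\alpha(p,i)$ within $\varepsilon$.
- In the *limit problem*, the input also includes the rational probabilities $Q(\infty,j|i,a,b)$ and the finite rational mean sojourn times $\bar t(i,a,b)$. The task is to compute $\lim_{\alpha\downarrow0}V_\alpha(p,i)$ within $\varepsilon$.

Lemma 6.3 shows that the second problem is well posed.

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$ and $L=\varepsilon^{-1}\log^2(|K|/\varepsilon)$.*

*(i) For fixed $|K|$ and $\varepsilon$, both problems reduce in polynomial time to computing, within $\varepsilon/2$, the mean-payoff value of one finite stochastic game with complete information.*

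*(ii) Both problems can be solved in space $(|S|L)^{O(L)}n^{O(1)}$. For fixed $\varepsilon$, this is $\exp(O(\log^3n))$.*

*(iii) The discounted problem can also be solved in space polynomial in $n$, $1/\varepsilon$ and $1/\lambda_*$.*

Asadi, Chatterjee, Ibsen-Jensen and Totzke [1] give a deterministic polynomial-time algorithm that approximates the mean-payoff value of a finite stochastic game within a prescribed additive error. With their result, part (i) gives polynomial time for fixed $|K|$ and $\varepsilon$. We use [1] nowhere else.

**Theorem 6.2.** *For some constant $\varepsilon_0>0$, both problems are PSPACE-hard at accuracy $\varepsilon_0$. For the discounted problem this holds even when all sojourn times have the same exponential law and $1/\lambda_*$ is polynomial in $n$. That restricted problem is PSPACE-complete.*

**Lemma 6.3.** *Suppose that the mean sojourn times are finite. As $\alpha\downarrow0$, $W_m(q,i)$ converges to the mean-payoff value of the finite stochastic game constructed below, and $V_\alpha(p,i)$ converges. Both limits depend on $Q$ only through $Q(\infty,\cdot|\cdot)$ and $\bar t$.*

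**Proof.** As $\alpha\downarrow0$,
$$\beta(j|i,a,b)=(1+o(1))\,Q(\infty,j|i,a,b),\qquad\lambda(i,a,b)=(1+o(1))\,\alpha\bar t(i,a,b).\tag{6.1}$$
Under stationary strategies, the primal grid game is a finite absorbing Markov chain. Its absorption probabilities are ratios of polynomials in the off-diagonal transition probabilities. These polynomials have nonnegative coefficients and degree at most the number of states [12, Chapter 6, Section 3]; this way of comparing games is due to Solan [23]. Hence any two families satisfying (6.1) give payoffs that differ by $o(1)$, uniformly over stationary strategies. Their values $W_m$ also differ by $o(1)$.

It therefore suffices to treat one kernel with the given transition probabilities and means. Rescale time so that $\bar t\ge2$, and define a stochastic game as follows.

- At $(q,i)$, Player 1 chooses a vertex of the polytope of laws on $A\times X_m$ with mean $q$. Simultaneously, Player 2 chooses $b$.
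- The pair $(a,q')$ is drawn from the chosen law. The stage payoff is the expectation of $\langle q',c(i,a,b)\rangle$, and play enters a waiting state $(q',i,a,b)$.
- The waiting state has payoff $\langle q',c(i,a,b)\rangle$. At each stage, with probability $1/(\bar t(i,a,b)-1)$, play leaves it for $(q',j)$, where $j$ is drawn from $Q(\infty,\cdot|i,a,b)$.

The normalized discounted values of this game are the values $W_m$ for a kernel with the required transition probabilities and means. They converge to the mean-payoff value by [5, 18].

Finally, the first bound in (4.1) is independent of $\alpha$. By Theorem 5.1, $V_\alpha(p,i)$ is therefore within $12\theta$ of a convergent function, for every $\theta$. $\square$

**Proof of Theorem 6.1.** Take $\theta=\varepsilon/30$, and let $m$ be as in Theorem 5.1. It suffices to compute $W_m([p],i)$, or its limit, within $\varepsilon/2$.

(i) We can take $m$ polynomial in $|S|$. A vertex of the polytope of moves has at most $|K|$ atoms, so all vertices can be listed in polynomial time. For the limit problem, output the game of Lemma 6.3. For the discounted problem, output the primal grid game, with the vertices as pure actions and the terminal positions made absorbing.

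(ii) Each change of the grid point has squared Euclidean length at least $m^{-2}$. By (2.5), under any strategies, the probability of at least $\bar n=\lceil m^2/\theta\rceil$ changes is at most $\theta$. Let $W^{(l)}$ be the value when play ends with payoff zero at the $l$-th change, with $W^{(0)}\equiv0$. Then
$$W_m-\theta\le W^{(\bar n)}\le W_m .$$

For fixed $q$, the vector $(W^{(l)}(q,i))_{i\in S}$ is the fixed point of a monotone contraction $\Psi$ on $\mathbb R^S$. The numbers $W^{(l-1)}(q',j)$ with $q'\ne q$ enter as terminal payoffs, and the fixed point is 1-Lipschitz in these numbers. Its $i$-th coordinate is at least $t$ if and only if
$$\text{there is }w\in[0,1]^S\text{ with }w\le\Psi w\text{ and }w_i\ge t.\tag{6.2}$$

By linear programming, each maximum in $\Psi w$ is attained by a move with at most $|K|+|B|+1$ atoms. Enumerate the supports of these $|S|$ moves, reusing space. For each choice, obtain the necessary values of $W^{(l-1)}$ by recursion. Then (6.2) becomes an existential sentence over the reals, of length polynomial in $n$ and $\log m$. By Canny's theorem [6], it can be decided in space polynomial in its length.

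At each level, use these tests to round the result down to a multiple of $\theta/\bar n$. The total rounding error is at most $\theta$. The recursion has depth $\bar n$, so it uses space $\bar n\,(n+\log m)^{O(1)}$.

For the limit problem, use the family
$$\beta(j|i,a,b)=(1-\alpha\bar t(i,a,b))\,Q(\infty,j|i,a,b),$$
which satisfies (6.1). For given terminal payoffs, the fixed point of $\Psi=\Psi_\alpha$ is bounded and semialgebraic in $\alpha$, so it converges. By the Lipschitz property, the limit can be taken one level at a time. The test (6.2) becomes: for every $\xi>0$, there are an admissible $\alpha<\xi$ and $w\le\Psi_\alpha w$ with $w_i\ge t-\xi$. There are finitely many choices of supports, so the same choice can be used for every $\xi$. The resulting sentence has two quantifier blocks, and it can be decided in polynomial space [19].

(iii) Use the same recursion with the second bound in (4.1). $\square$

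**Proof of Theorem 6.2.** We use the theorem of Condon, Feigenbaum, Lund and Shor on debates with a random player [10], in the following form. For every language in PSPACE there are a constant $\nu$ and a polynomial-time construction of the following data:

- a sequence of $N$ bits to be set in order, each either by a prover who sees the earlier bits or by a fair coin;
- a list of tests, each of which reads $\nu$ distinct bits.

Let $\rho$ be the largest expected fraction of tests that the prover can pass. Then $\rho\ge2/3$ for inputs in the language, and $\rho\le1/3$ for all other inputs.

Apply this to a PSPACE-complete language. A type is a pair consisting of a test and a guess of its $\nu$ bits, and the prior is uniform. The game has $N$ rounds with payoff rate zero. In round $l$, bit $l$ is set by Player 2 if it belongs to the prover, and by the transition law otherwise. The next state records $l$ and this bit. Player 1 then either stops or continues.

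Stopping leads to an absorbing state. Its payoff rate is 1 for the types whose test reads bit $l$ and whose guess of that bit is wrong, and 0 for the other types. If Player 1 never stops, play reaches an absorbing state whose payoff rate is 1 for the types whose guess fails their test, and 0 for the other types.

Consider first the undiscounted absorbing payoff. A policy of Player 2 defines a prover, through its behaviour when Player 1 never stops, and every prover arises in this way. Condition on the full string that this prover would generate. A type whose guess is correct and passes the test receives 0, whatever he does. Every other type receives 1 by stopping at his first wrong guess, if there is one. The value is therefore
$$1-2^{-\nu}\rho .$$

Now give all sojourn times the same exponential law. The number above is then the vanishing-discount limit. Absorption takes at most $2N$ stages, so for $\lambda_*=2^{-\nu}/(60N)$ the discounted value is within $2^{-\nu}/30$ of this limit. The limits in the two cases differ by at least $2^{-\nu}/3$, so accuracy $\varepsilon_0=2^{-\nu}/10$ distinguishes them. Membership of the restricted problem in PSPACE follows from Theorem 6.1(iii). $\square$
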